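# One Gaussian mixture is asymptotically optimal for all pilots and all signal-to-noise ratios at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koller, Fesl, Turan, and Utschick showed that the channel estimator based on a Gaussian mixture model (GMM) converges to the conditional mean for each fixed observation and noise covariance. We prove optimality that is uniform over all observation models. For every channel density of finite power, any weakly convergent sequence of GMMs can be regularized so that the ratio of its mean square error to the minimum tends to one, uniformly over all pilot matrices and noise covariances. Without regularization this is false. We also characterize all finite-power channel distributions for which such uniform optimality is possible. For sub-Gaussian distributions at relative entropy $D$, we obtain a dimension-free excess error bound $(2+o(1))D\log(1/D)$ whose constant is optimal. For smoothness classes, we determine the optimal exponent in the number of components.

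**Index Terms:** conditional mean channel estimation, Gaussian mixture models, mismatched estimation, uniform optimality

## 1. INTRODUCTION

A GMM fitted to channel samples gives a closed-form estimator for every pilot matrix and every signal-to-noise ratio (SNR), so it needs to be trained only once. The known guarantees do not cover this use. Theorem 1 of [1] states that uniform convergence of the GMM densities implies pointwise convergence of the estimators in the model $y=h+n$ with fixed noise. The journal version [2] obtains convergence on bounded sets of observations for a fixed invertible pilot matrix, and leaves noninvertible matrices open. Neither theorem controls the mean square error (MSE).

This paper shows that a single GMM can come within a factor $1+\varepsilon$ of the minimum MSE (MMSE) in all linear Gaussian observation models simultaneously. This includes rank-deficient pilots and arbitrarily high SNR, where the MMSE may vanish. We give a necessary and sufficient condition on the channel distribution, followed by two quantitative results.

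Among related results, Verdú's formula [3], [4] expresses relative entropy as the integral of the excess MSE over the SNR, which by itself gives no bound at a single SNR. Jiang and Zhang [5] and Chen and Wu [6] bound the excess MSE in scalar denoising by the Hellinger distance between the observation densities. They work at a fixed noise level, and [6] shows that their type of bound requires regularization for heavy tails. See also [7] for chi-square bounds under mismatch, [8] for continuity of the MMSE in the prior, and [9] for approximation by finite location mixtures at fixed noise.

Our proofs borrow three ideas. Lemma 1 adapts a covering argument from nonparametric regression [10], [11]. Comparing posterior means through posterior relative entropy appears in [12]. Discretizing mixtures by moment matching follows [13], [9].

## 2. SIGNAL MODEL AND OPTIMAL ESTIMATOR

The channel $h\in\mathbb C^N$ has a distribution $P$ with $\mathrm E\|h\|^2<\infty$. We observe
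$$y=Ah+n,\qquad n\sim\mathcal N(0,\Sigma),$$
where $n$ is independent of $h$ and $\mathcal N$ denotes a circular complex Gaussian law. The *observation model* $\omega=(A,\Sigma)$ ranges over all $A\in\mathbb C^{m\times N}$, all $\Sigma\succ0$, and all $m$. We write $\varphi$ for the density of $\mathcal N(0,I)$, and $\nu_\tau=\nu*\mathcal N(0,\tau I)$ for a finite measure $\nu$.

With $f_n$ the noise density, a prior $Q$ yields the estimator
$$\hat h_Q(y)=\frac{\int h\,f_n(y-Ah)\,dQ(h)}{\int f_n(y-Ah)\,dQ(h)}.\tag{1}$$
Its error matrix under the true distribution is
$$M_\omega(P,Q)=\mathrm E_P[(h-\hat h_Q)(h-\hat h_Q)^{\mathrm H}].$$
The optimal estimator $\hat h_P$ has the error matrix $M_\omega(P):=M_\omega(P,P)$. We measure the quality of $Q$ by
$$\varepsilon(P,Q)=\inf\{\varepsilon\ge0:\ M_\omega(P,Q)\preceq(1+\varepsilon)M_\omega(P)\ \text{ for all }\omega\}.$$
In particular, the MSE of $\hat h_Q$ is within $10\log_{10}(1+\varepsilon(P,Q))$ dB of the MMSE for every pilot matrix and SNR.

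## 3. UNIFORMLY OPTIMAL ESTIMATION WITH GAUSSIAN MIXTURE MODELS

### 3.1. Channel Estimator

A GMM is a law $\sum_{k=1}^Kp_k\mathcal N(\mu_k,C_k)$ with $C_k\succ0$. For a GMM, (1) has the closed form [2]
$$\hat h_Q(y)=\sum_kp(k\mid y)\big(\mu_k+C_kA^{\mathrm H}(AC_kA^{\mathrm H}+\Sigma)^{-1}(y-A\mu_k)\big),$$
where $p(k\mid y)$ is the posterior probability of component $k$.

Given a $K$-component mixture $Q_K$ and parameters $0<\tau\le1$ and $\rho\ge2$, define
$$R_K=(1-\rho^{-3})\sum_{k:\ \|\mu_k\|^2+\operatorname{tr}C_k\le\rho^2}p_k\,\mathcal N(\mu_k,C_k),$$
$$Q_K^{\tau,\rho}=\big(R_K+(1-R_K(\mathbb C^N))\,\mathcal N(0,4\rho^2I)\big)_\tau .$$
This *regularization* replaces the outlying components by one wide component and loads all covariances diagonally. The result has at most $K+1$ components and does not depend on $\omega$.

**Theorem 1.** *For a distribution $P$ of finite power, the following are equivalent.*

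*(a) There are GMMs $Q$ with arbitrarily small $\varepsilon(P,Q)$.*

*(b) $M_\omega(P_\tau)\preceq(1+o(1))M_\omega(P)$ as $\tau\to0$, uniformly in $\omega$.*

*(c) For every sequence of GMMs $Q_K$, singular covariances allowed, that converges weakly to $P$, there are $\tau_K\to0$ and $\rho_K\to\infty$ such that $Q_K'=Q_K^{\tau_K,\rho_K}$ satisfies*
$$\lim_{K\to\infty}\varepsilon(P,Q'_K)=0$$
*and, for every $\omega$, $\hat h_{Q'_K}\to\hat h_P$ uniformly on bounded sets.*

*All three statements hold whenever $P$ has a density.*

The uniform convergence assumed in [1], [2] implies weak convergence by Scheffé's lemma, so (c) applies to their sequences. No continuity or boundedness of the density is needed. The parameters $\tau_K,\rho_K$ depend on $P$ and on the sequence. Section 4 shows that the regularization cannot be omitted and that some singular distributions satisfy (b).

The next result applies to any fitted GMM without modification. It is stated in terms of $D(P\|Q)$, the population objective of maximum likelihood fitting. For $S\succ0$, call a law *$S$-sub-Gaussian* if
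$$\mathrm E\exp(2\operatorname{Re}a^{\mathrm H}h)\le\exp(1+a^{\mathrm H}Sa)\quad\text{for all }a\in\mathbb C^N.$$
A GMM has this property if $C_k+\mu_k\mu_k^{\mathrm H}\preceq S$ for all $k$.

**Theorem 2.** *Let $P$ and $Q$ be $S$-sub-Gaussian with $D=D(P\|Q)\in(0,\infty)$. Then, for every $\omega$,*
$$M_\omega(P,Q)-M_\omega(P)\preceq2D\Big(5+\sqrt{\log^+(1/D)}\Big)^2\,(S^{-1}+A^{\mathrm H}\Sigma^{-1}A)^{-1}.$$
*For $N\ge2$, the leading term $2D\log(1/D)$ as $D\to0$ is optimal, including the constant, even if both laws are GMMs.*

Finally, for $0<s\le1$, let $\mathcal F_{s,L}$ consist of the laws with a density $f\le L\varphi$ such that $\|\sqrt{f(\cdot+a)}-\sqrt f\|_2\le L\|a\|^s$ for all $a$.

**Theorem 3.** *Let $L\ge L_0(N)$. For all large $K$, with constants depending only on $N,s,L$,*
$$K^{-s/N}(\log K)^{-2}\lesssim\sup_{P\in\mathcal F_{s,L}}\inf_Q\varepsilon(P,Q)\lesssim K^{-s/N}(\log K)^6,$$
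*where the infimum is over all GMMs with at most $K$ components.*

### 3.2. Proof of Theorem 1

In this subsection, $\lesssim$ hides constants depending only on $N$.

**Normalization.** Put
$$J=A^{\mathrm H}\Sigma^{-1}A,\qquad B=(I+J)^{-1},\qquad\ell(y)=BA^{\mathrm H}\Sigma^{-1}y.$$
Under the prior $\mathcal N(0,I)$, the posterior is $\mathcal N(\ell,B)$. Under any prior, the normalized residual is
$$r:=B^{-1/2}(h-\ell)=B^{1/2}h+w,\qquad w\sim\mathcal N(0,I-B),\tag{2}$$
with $w$ independent of $h$. Hence $\|r\|^2$ is uniformly integrable over all $\omega$ and all priors $P_\tau$, $0\le\tau\le1$. Also, $M_\omega(P)\preceq(1+\mathrm E\|h\|^2)B$.

Define
$$\hat r_Q=B^{-1/2}(\hat h_Q-\ell),\qquad\Delta(Q,Q')=\sup_\omega\mathrm E_P\|\hat r_Q-\hat r_{Q'}\|^2 .$$
The orthogonality principle gives
$$B^{-1/2}\big(M_\omega(P,Q)-M_\omega(P)\big)B^{-1/2}=\mathrm E_P[(\hat r_Q-\hat r_P)(\hat r_Q-\hat r_P)^{\mathrm H}].\tag{3}$$
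Thus $\varepsilon(P,Q)\le\Delta(Q,P)/c$ whenever
$$M_\omega(P)\succeq cB\quad\text{for all }\omega.\tag{4}$$

The estimators are functions of $J$ and $A^{\mathrm H}\Sigma^{-1}y$, so their joint law with $h$ depends on $\omega$ only through $J=U\operatorname{diag}(\lambda_i)U^{\mathrm H}$. Given $0<\tau\le1$, we may therefore take
$$\Sigma=\operatorname{diag}(s_i),\qquad A=\operatorname{diag}(\sqrt{\lambda_is_i})\,U^{\mathrm H},\qquad s_i=(1+\tau\lambda_i)^{-1}.$$
Then $\tau AA^{\mathrm H}+\Sigma=I$. We use this form in the three lemmas below.

Under a prior $\nu_\tau$, write $h=x+\sqrt\tau z$ with $x\sim\nu$ and $z\sim\mathcal N(0,I)$. The vectors $\xi=y-Ax\sim\mathcal N(0,I)$ and $r-B^{1/2}x$ are jointly Gaussian and independent of $x$. The latter has covariance $\tau B+I-B\preceq I$, so its conditional mean given $\xi$ is $\Gamma\xi$ for a matrix with $\|\Gamma\|\le1$. Consequently,
$$\hat r_{\nu_\tau}(y)=\langle b\rangle_\nu,\qquad b=B^{1/2}x+\Gamma\xi,\tag{5}$$
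where
$$\langle F\rangle_\nu=\frac1{p_\nu(y)}\int F\,\varphi(y-Ax)\,d\nu(x),\qquad p_\nu(y)=\int\varphi(y-Ax)\,d\nu(x).$$

We need to evaluate (5) on observations from the *unsmoothed* measure. For a finite measure $\nu$, let $\mathrm E_\nu$ denote integration over $h$ with respect to $\nu$ and over $n$, with $y=Ah+n$.

**Lemma 1.** *For nonzero finite measures $\nu,\nu'$ and measurable $\psi\ge0$,*
$$\mathrm E_\nu\Big[\frac{p_{\nu'}(y)}{p_\nu(y)}\big\langle\psi(x)e^{4\|\xi\|}\big\rangle_{\nu'}\Big]\lesssim\int\psi\,d\nu'.$$

*Proof.* Let $\tilde p(y)=\int f_n(y-Ah)\,d\nu(h)$, and let $V=\prod_iV_i$ be a product of unit squares in $\mathbb C$. We first show that $\int_V\tilde p/p_\nu\lesssim1$.

Write $\varphi_1(t)=e^{-|t|^2}/\pi$ and $\mathcal I=\{i:s_i\ge1/2\}$. For $i\in\mathcal I$, the density of $n_i$ is at most $2\varphi_1$. For $i\notin\mathcal I$ and a point $u$ at distance $d$ from $V_i$,
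$$\Pr(u+n_i\in V_i)\le e^{-2d^2}\le e^4e^{-(d+\sqrt2)^2}\le\pi e^4\min_{t\in V_i}\varphi_1(t-u).$$
Define
$$\beta(y_{\mathcal I})=\int\prod_{i\in\mathcal I}\varphi_1(y_i-(Ah)_i)\prod_{i\notin\mathcal I}\min_{t\in V_i}\varphi_1(t-(Ah)_i)\,d\nu(h).$$
On $V$ we have $p_\nu\ge\beta$, while the integral of $\tilde p$ over $\prod_{i\notin\mathcal I}V_i$ is at most $(\pi e^4)^N\beta$. This proves the claim.

Summing over a tiling centered at $Ax$ gives
$$\int e^{4\|y-Ax\|}\varphi(y-Ax)\frac{\tilde p(y)}{p_\nu(y)}\,dy\lesssim1$$
for every $x$. Integrate this against $\psi\,d\nu'$. ∎

Set $t(T)=\mathrm E_P(\|h\|-T)_+^2+e^{-4T}$, which tends to zero as $T\to\infty$. Since $\|b\|\le\|x\|+\|\xi\|$, Jensen's inequality and Lemma 1 give
$$\mathrm E_\nu(\|\hat r_{\nu_\tau}\|-2T)_+^2\lesssim t(T)\qquad\text{for }0\ne\nu\le P.\tag{6}$$

**Lemma 2.** *If (b) holds, then $\Delta(P_\tau,P)\to0$ as $\tau\to0$.*

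*Proof.* Let $h\sim P$ and $y'=y+a$, where $a=\sqrt\tau Az$ and $z\sim\mathcal N(0,I)$ is independent of $(h,n)$. The error $h-\hat h_P(y)$ is orthogonal to all square-integrable functions of $(y,z)$. Therefore $M_\omega(P_\tau)-M_\omega(P)$ is the second moment matrix of
$$\hat h_P(y)+\sqrt\tau z-\hat h_{P_\tau}(y')=B^{1/2}\big(\hat r_P(y)+\sqrt\tau B^{1/2}z-\hat r_{P_\tau}(y')\big).$$
Condition (b) thus implies
$$\gamma(\tau):=\sup_\omega\mathrm E\|\hat r_P(y)-\hat r_{P_\tau}(y')\|^2\to0.$$

It remains to replace $y'$ by $y$. Write $\langle\cdot\rangle=\langle\cdot\rangle_P$ and $Z=\langle(1+\|x\|)e^{4\|\xi\|}\rangle\ge1$. Lemma 1 gives $\mathrm EZ\lesssim1+\mathrm E\|h\|$. With $\theta=\exp(-2\operatorname{Re}a^{\mathrm H}\xi)$, formula (5) yields
$$\hat r_{P_\tau}(y+a)-\hat r_{P_\tau}(y)=\Gamma a+\frac{\langle b(\theta-1)\rangle-\langle b\rangle\langle\theta-1\rangle}{\langle\theta\rangle}.$$
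For $\|a\|\le1$, we have $|\theta-1|\le\|a\|e^{2\|\xi\|}$ and $1/\langle\theta\rangle\le\langle1/\theta\rangle\le Z$. The displayed difference then has norm at most $3\|a\|Z^3$.

Now $\|a\|\le\|z\|$, and $z$ is independent of $y$. Conditioning on $\|z\|\le\delta\le1$ gives, for every $\beta>0$,
$$\Pr\big(\|\hat r_P(y)-\hat r_{P_\tau}(y)\|>2\beta\big)\le\frac{\gamma(\tau)}{\beta^2\Pr(\|z\|\le\delta)}+\Pr(3\delta Z^3>\beta).$$
Let $\tau\to0$ and then $\delta\to0$. This proves convergence in probability, uniformly in $\omega$. By (2) and (6), the squared norms of both estimators are uniformly integrable, so the convergence also holds in mean square. ∎

Let $V(Q,Q')=\int(1+\|h\|)\,d|Q-Q'|$.

**Lemma 3.** *If $Q_K\to P$ weakly, then for every fixed $\tau\in(0,1]$,*
$$\liminf_{\rho\to\infty}\ \limsup_{K\to\infty}\ (\Delta+V)(Q_K^{\tau,\rho},P_\tau)=0.$$

*Proof. Step 1: the discarded mass.* Fix a large $\rho$. The measures $R_K$ have bounded second moments. Pass to a subsequence that attains the limit superior and along which $R_K\to R$ weakly. Then $R\le P$. Put $\eta=1-R(\mathbb C^N)$.

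Any Gaussian vector $X$ satisfies $\mathrm E\|X\|^4\le3(\mathrm E\|X\|^2)^2$. By the Paley–Zygmund inequality, each discarded component gives mass at least $1/6$ to the closed set $\{\|h\|\ge\rho/2\}$. Hence
$$\rho^{-3}\le\eta\le\rho^{-3}+6P(\|h\|\ge\rho/2).\tag{7}$$
Let $W=\mathcal N(0,4\rho^2I)$ and $Q=(R+\eta W)_\tau$. Both $Q$ and $P_\tau$ have the form $(R+\nu')_\tau$, with $\nu'=\eta W$ or $\nu'=P-R$. In both cases $\nu'$ has mass $\eta$, and
$$\int(1+\|x\|)^2d\nu'\lesssim\eta\rho^2+t(\rho).\tag{8}$$
In particular, $V(Q,P_\tau)\lesssim\eta\rho^2+t(\rho)$.

*Step 2: the limit in $K$.* Let $v=4\rho^2+\tau$, and let $G=\mathcal N(0,vI)$ have density $g$. After loading, a retained component has $\|\mu_k\|\le\rho$ and covariance between $\tau I$ and $vI/2$. Its density divided by $g$ is therefore at most
$$e\,(v/\tau)^N\exp\big(-\|h-\mu_k\|^2/(2v)\big).$$
The densities of $(R_K)_\tau$ converge locally uniformly. Together with this bound, it follows that $dQ_K^{\tau,\rho}/dG\to dQ/dG$ uniformly on $\mathbb C^N$. All these ratios lie between $\rho^{-3}$ and $e(v/\tau)^N$.

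The corresponding posteriors are obtained by reweighting $\mathcal N(\hat h_G,B_v)$ with these ratios, where $B_v=(I/v+J)^{-1}\preceq vB$. Thus $\hat r_{Q_K^{\tau,\rho}}\to\hat r_Q$ uniformly in $(\omega,y)$. Also, $V(Q_K^{\tau,\rho},Q)\to0$. It remains to bound $\Delta(Q,P_\tau)$, which we do by splitting $P=(P-R)+R$.

*Step 3: the part $P-R$.* A law with density at most $\Lambda\varphi$ has a mean $\mu$ with $\|\mu\|^2\le\log\Lambda$. Indeed, Jensen's inequality applied to $\exp(2\operatorname{Re}\mu^{\mathrm H}x)$ gives $e^{2\|\mu\|^2}\le\Lambda e^{\|\mu\|^2}$. Applying this to the whitened posterior, with $\Lambda=e(v/\tau)^N\rho^3$, we obtain
$$\|\hat r_Q-\hat r_G\|^2\le v\log\Lambda\lesssim\rho^2\log(\rho/\tau).$$
Next, $h-\hat h_G=B_vh/v-B_vA^{\mathrm H}\Sigma^{-1}n$. Here $\|B^{-1/2}B_v/v\|\le1$, and the noise term has covariance at most $vB$. With (2), this gives $\mathrm E[\|\hat r_G\|^2\mid h]\lesssim\|h\|^2+\rho^2$. Using (8), and (6) with $T=\rho$, we conclude that
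$$\mathrm E_{P-R}\big[\|\hat r_Q\|^2+\|\hat r_{P_\tau}\|^2\big]\lesssim\eta\rho^2\log(\rho/\tau)+t(\rho).$$

*Step 4: the part $R$.* For either choice of $\nu'$, let $\alpha=p_{\nu'}/(p_R+p_{\nu'})$. By (5),
$$\hat r_{(R+\nu')_\tau}-\hat r_{R_\tau}=\alpha\,(\hat r_{\nu'_\tau}-\hat r_{R_\tau}).$$
Lemma 1 and (8) give $\mathrm E_R\alpha\lesssim\eta$ and $\mathrm E_R[\alpha\|\hat r_{\nu'_\tau}\|^2]\lesssim\eta\rho^2+t(\rho)$. By (6),
$$\mathrm E_R[\alpha\|\hat r_{R_\tau}\|^2]\lesssim\rho^2\,\mathrm E_R\alpha+t(\rho).$$
Comparing both estimators with $\hat r_{R_\tau}$, we get $\mathrm E_R\|\hat r_Q-\hat r_{P_\tau}\|^2\lesssim\eta\rho^2+t(\rho)$.

*Step 5: the choice of $\rho$.* The limit superior in the lemma is now $\lesssim\eta\rho^2\log(\rho/\tau)+t(\rho)$. Finite power means that $\int^\infty\rho\,P(\|h\|\ge\rho/2)\,d\rho<\infty$, whereas $\int^\infty d\rho/(\rho\log\rho)=\infty$. Therefore
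$$\liminf_{\rho\to\infty}\rho^2(\log\rho)\,P(\|h\|\ge\rho/2)=0.$$
Together with (7), this finishes the proof. ∎

**(b) implies (c).** Choose $\tau\le1$ with $M_\omega(P_\tau)\preceq2M_\omega(P)$ for all $\omega$. Revealing $x$ to the estimator of $x+\sqrt\tau z$ shows that $M_\omega(P_\tau)\succeq(I/\tau+J)^{-1}\succeq\tau B$. Thus (4) holds.

By Lemma 3, for each $j$ there are $\rho^{(j)}\ge j+1$ and $K_j$ such that
$$(\Delta+V)\big(Q_K^{1/j,\rho^{(j)}},P_{1/j}\big)\le1/j\qquad\text{for }K\ge K_j.$$
Take $K_j$ increasing and use these parameters for $K_j\le K<K_{j+1}$. Lemma 2 and the triangle inequality for $\sqrt\Delta$ give $\Delta(Q'_K,P)\to0$. Hence $\varepsilon(P,Q'_K)\to0$.

For fixed $\omega$, the density $f_n$ is bounded and Lipschitz. Since $V(Q'_K,P_{\tau_K})\to0$ and $\tau_K\to0$, the numerator and denominator of (1) converge uniformly in $y$. The limiting denominator is positive and continuous, so the estimators converge uniformly on bounded sets.

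**(c) implies (a).** Apply (c) to finitely supported laws that converge weakly to $P$.

**(a) implies (b).** Fix a GMM $Q$. Given $y$ and component $k$, the residual $r$ is Gaussian with precision matrix
$$H_k=I-B+B^{1/2}C_k^{-1}B^{1/2}\succeq\min(1,\|C_k\|^{-1})I$$
and mean $H_k^{-1}B^{1/2}(\ell-C_k^{-1}(\ell-\mu_k))$. If $g_k$ denotes the component's density, its posterior probability is proportional to $p_k\int(g_k/\varphi)(\ell+B^{1/2}z)\varphi(z)\,dz$. This Gaussian integral is positive and continuous in $(B,\ell)$, also for singular $B$.

Hence $\hat r_Q=F(B,\ell)$, where $F$ is continuous on $\{0\preceq B\preceq I\}\times\mathbb C^N$, grows at most linearly in $\ell$ uniformly in $B$, and satisfies $F(0,\ell)=0$.

For $h\sim P_\tau$, define $r=B^{1/2}h+w$ as in (2), and let $\Psi(B,\tau)$ be the second moment matrix of $r-F(B,h-B^{1/2}r)$. Then
$$M_\omega(P_\tau,Q)=B^{1/2}\Psi(B,\tau)B^{1/2},\qquad\Psi(0,0)=I.\tag{9}$$
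By dominated convergence, $\Psi$ is continuous, and thus uniformly continuous, on the compact set $\{0\preceq B\preceq I\}\times[0,1]$.

First choose $Q$ with $\varepsilon(P,Q)\le1$, and then $\Lambda$ such that $\Psi(B,0)\succeq I/2$ whenever $B\preceq I/\Lambda$. An additional observation that changes $J$ to $J+\Lambda I$ cannot increase the optimal error matrix. Hence
$$M_\omega(P)\succeq\tfrac14(I+J+\Lambda I)^{-1}\succeq\frac{B}{4(1+\Lambda)},$$
which is (4). For any GMM $Q$, uniform continuity and (4) now give
$$M_\omega(P_\tau)\preceq M_\omega(P_\tau,Q)\preceq M_\omega(P,Q)+o(1)B\preceq(1+\varepsilon(P,Q)+o(1))M_\omega(P),$$
uniformly in $\omega$. Since $\varepsilon(P,Q)$ can be arbitrarily small, (b) follows.

**A density implies (b).** Let $P$ have density $f$, and choose $L$ with $P(f\le L\varphi)\ge1/2$. Fix a unit vector $u$ and put $X=u^{\mathrm H}r$ and $\hat X=u^{\mathrm H}\hat r_P(y)$.

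Under the prior $\mathcal N(0,I)$, the variable $X$ is standard complex Gaussian and independent of $y$. Under $P$, the event $\{|X-\hat X|^2\le\beta,\ f(h)\le L\varphi(h)\}$ therefore has probability at most $L\beta$. Taking $\beta=1/(4L)$ gives
$$M_\omega(P)\succeq B/(16L).\tag{10}$$

Let $\Pi$ be the projection of $\mathbb C$ onto the disc of radius $T$, and use $\Pi\hat X$ as an estimator under $P_\tau$. Since $\Pi$ is 1-Lipschitz,
$$\big(\mathrm E_{P_\tau}|X-\Pi\hat X|^2\big)^{1/2}\le\big(\mathrm E_{P_\tau}(|X|-T)_+^2\big)^{1/2}+\big(\mathrm E_P|X-\hat X|^2+4T^2\,\mathrm{TV}(P,P_\tau)\big)^{1/2}.$$
Because $P$ has a density, $\mathrm{TV}(P,P_\tau)\to0$. Let $\tau\to0$ and then $T\to\infty$, using the uniform integrability in (2). This gives $M_\omega(P_\tau)\preceq M_\omega(P)+o(1)B$ uniformly in $\omega$. By (10), condition (b) holds. ∎

### 3.3. Proof of Theorem 2

**The bound.** Replacing $h$ by $S^{-1/2}h$ reduces the claim to $S=I$. Fix a unit vector $u$ and let $X=u^{\mathrm H}r$. By (2), under either prior,
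$$\mathrm E\exp(2\operatorname{Re}\bar aX)\le\exp(1+|a|^2)\qquad(a\in\mathbb C).$$
Averaging over $a\sim\mathcal N(0,\theta)$ gives $\mathrm Ee^{\theta|X|^2}\le e/(1-\theta)$ for $0<\theta<1$.

Set $T=2+\sqrt{\log^+(1/D)}$ and $\theta=1-T^{-2}$. With $\Pi$ as above, let $X'=X-\Pi X$. Under either prior,
$$\mathrm Ee^{|X'|^2/2}-1\le\mathrm Ee^{\theta(|X|^2-T^2)}\le e^2T^2e^{-T^2}\le D.\tag{11}$$

By the chain rule, $D$ is the sum of the relative entropy between the laws of $y$ and the $P$-average of the relative entropy between the posteriors. Pinsker's inequality for the posteriors gives
$$\mathrm E_P\big|\mathrm E_P[\Pi X\mid y]-\mathrm E_Q[\Pi X\mid y]\big|^2\le2T^2D.$$
Jensen's inequality and (11) give $\mathrm E_P|\mathrm E_P[X'\mid y]|^2\le2D$. The Donsker–Varadhan inequality for the laws of $y$, followed by Jensen's inequality and (11), gives
$$\tfrac12\mathrm E_P\big|\mathrm E_Q[X'\mid y]\big|^2\le D+\log\mathrm E_Qe^{|X'|^2/2}\le2D.$$
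Adding the three contributions in $L^2(P)$, we find
$$\mathrm E_P|u^{\mathrm H}(\hat r_Q-\hat r_P)|^2\le2D\,(T+1+\sqrt2)^2.$$
The bound follows from (3).

**Optimality.** Let $T\to\infty$ and $\eta=e^{-1-T^2}$, and let $e_1,e_2$ be coordinate vectors. Both laws put mass $1-\eta$ at the origin. At the points $e_1\pm Te_2$, the law $P$ has masses $\eta(1\pm1/T)/2$, and $Q$ has masses $\eta/2$.

Both laws are $I$-sub-Gaussian, because $2\operatorname{Re}a^{\mathrm H}x\le\|a\|^2+\|x\|^2$. Replacing $h$ by $\sqrt{1-\tau}\,h+\sqrt\tau z$ preserves this property and makes them GMMs. By data processing,
$$D\le(1+o(1))\frac{\eta}{2T^2},\qquad\text{so}\qquad D\log(1/D)\le(1+o(1))\frac\eta2.$$

Observe only the first coordinate, with noise variance $\tau$, so that $B_{22}=1$. The second coordinate of $\hat h_Q$ is zero. That of $\hat h_P$ is $\sqrt{1-\tau}$ times the posterior probability of the two rare components. For fixed $T$, the observation identifies this pair as $\tau\to0$, so the excess MSE in the second coordinate tends to $\eta$. For sufficiently small $\tau=\tau(T)$, it is thus at least $(2-o(1))D\log(1/D)$. ∎

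### 3.4. Proof of Theorem 3

Constants now depend on $N,s,L$.

**Upper bound.** Let $P\in\mathcal F_{s,L}$, let $\tau$ be small, and put $\lambda=\log(1/\tau)$. Outside a ball of radius $O(\sqrt\lambda)$, the law $P$ has mass at most $\tau$. Move this mass to the origin, and cover the ball by $O((\lambda/\tau)^N)$ disjoint cubes of diameter $\sqrt\tau$.

By Carathéodory's theorem, the conditional law on each cube can be replaced by one with $O(k^{2N})$ atoms in the closed cube and the same real moments up to degree $k$. For two laws $\nu,\nu'$ on the unit ball with such matching moments,
$$\|\varphi*(\nu-\nu')\|_1^2\le\int\frac{(\varphi*(\nu-\nu'))^2}{\varphi}=\iint e^{2\operatorname{Re}x^{\mathrm H}x'}\,d(\nu-\nu')^{\otimes2}\le4\sum_{j>k}\frac{2^j}{j!}.$$
This is at most $\tau^2$ for some $k=O(\lambda)$. Rescaling each cube, we see that smoothing the discrete law gives a GMM $Q_0$ with $\mathrm{TV}(Q_0,P_\tau)\lesssim\tau$. It has $O(\tau^{-N}\lambda^{3N})$ components.

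Let $Q=(1-\tau)Q_0+\tau\mathcal N(0,I)$. Convexity of the squared Hellinger distance $H^2$ and the smoothness assumption give $H^2(P,P_\tau)\lesssim\tau^s$. Hence $H^2(P,Q)\lesssim\tau^s$. Moreover, $dP/dQ\le L/\tau$. The elementary inequality
$$x\log x-x+1\lesssim(1+\log^+x)(\sqrt x-1)^2$$
then yields $D(P\|Q)\lesssim\tau^s\lambda$.

With $\kappa=\max(1,\log L)$, Jensen's inequality gives $\mathrm E_Pe^{2\operatorname{Re}a^{\mathrm H}h}\le(Le^{\kappa^2\|a\|^2})^{1/\kappa}$, so $P$ is $\kappa I$-sub-Gaussian. Both laws are therefore $S$-sub-Gaussian with $S=O(\lambda)I$. Theorem 2 and (10) give $\varepsilon(P,Q)\lesssim\tau^s\lambda^3$. Take $\tau$ to be a large constant times $K^{-1/N}(\log K)^3$.

**Lower bound.** We use Verdú's formula in its vector form [3], [4]. For laws of finite power and $\omega_\gamma=(I,\gamma^{-1}I)$, it states in our complex normalization that
$$D(P_\tau\|Q_\tau)=\int_0^{1/\tau}\operatorname{tr}\big(M_{\omega_\gamma}(P,Q)-M_{\omega_\gamma}(P)\big)\,d\gamma.$$
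Since $\operatorname{tr}M_{\omega_\gamma}(P)\lesssim1/(1+\gamma)$, it implies
$$D(P_\tau\|Q_\tau)\lesssim\varepsilon(P,Q)\log(1+1/\tau).\tag{12}$$

Identify $\mathbb C^N$ with $\mathbb R^{2N}$. Fix a nonzero smooth function $\chi$ with integral zero and support inside the unit cube. For a large integer $R$ and signs $\sigma_j$, put
$$f_\sigma(h)=\varphi(h)+cR^{-s}\sum_{j\in\{0,\dots,R-1\}^{2N}}\sigma_j\chi(Rh-j).$$
For small $c=c(N)$, these are densities between $\varphi/2$ and $2\varphi$. The function $\sqrt{f_\sigma}-\sqrt\varphi$ is supported in the cube. Its increments under a shift by $a$ are $O(\min(R^{-s},R^{1-s}\|a\|))=O(\|a\|^s)$, with constants depending only on $N$. Hence these laws belong to $\mathcal F_{s,L}$ for $L\ge L_0(N)$.

By the Varshamov–Gilbert lemma [14, Lemma 2.9], there are $2^{R^{2N}/8}$ sign vectors that differ pairwise in at least one eighth of their entries. Their densities have pairwise $L^1$ distance $\gtrsim R^{-s}$ on the cube. They are $O(R^{1-s})$-Lipschitz, so the separation persists after smoothing with $\tau=R^{-4}$.

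Next we cover the possible densities of $Q_\tau$ on the cube. Every component has covariance at least $R^{-4}I$, and hence density at most $R^{4N}$. Its density on the cube is at most $R^{-2}$ if its largest covariance eigenvalue exceeds a suitable power of $R$. Otherwise, the same is true if the norm of its mean exceeds another suitable power. The remaining parameters lie in a set of diameter $R^{O(1)}$, on which the density is $R^{O(1)}$-Lipschitz in the parameters.

Round these parameters and the weights. For $K\le R^{2N}$, this gives $R^{O(K)}$ functions that approximate every $Q_\tau$ within $O(R^{-2})$, uniformly on the cube.

Choose $R=\lceil(c_1K\log K)^{1/(2N)}\rceil$ with $c_1$ large. The separated family is then larger than the cover. Since $R^{-2}=o(R^{-s})$, one member $P$ satisfies $\mathrm{TV}(P_\tau,Q_\tau)\gtrsim R^{-s}$ for every $K$-component GMM $Q$. Pinsker's inequality and (12) give
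$$\varepsilon(P,Q)\gtrsim\frac{R^{-2s}}{\log R}\gtrsim K^{-s/N}(\log K)^{-2}.\qquad∎$$

## 4. EXAMPLES

### 4.1. Uniform Convergence of Densities Is Not Enough

Let $P=\mathcal N(0,I)$. Condition $P$ on a ball of radius $\rho$, discretize the result finely within the ball, and smooth with variance $\tau\le1/\rho$. As $\rho\to\infty$, we obtain GMMs $Q$ whose densities converge uniformly to $\varphi$, as [1] requires.

For $\omega=(I,\tau I)$, the estimator is $\hat h_Q=(y+\bar\mu(y))/2$ with $\|\bar\mu(y)\|\le\rho$. Its root MSE is at least
$$\tfrac12\Big(\sqrt{\mathrm E(\|h\|-\rho)_+^2}-\sqrt{N\tau}\Big),$$
whereas the MMSE is at most $N\tau$. If $\tau$ decreases fast enough with $\rho$, then $\varepsilon(P,Q)\to\infty$.

### 4.2. Conditionally Gaussian Channels

As in the spatial channel model used in [1], let $h\mid\delta\sim\mathcal N(0,C_\delta)$. Assume that $\delta\in[0,1]^q$, that $C_\delta$ is Lipschitz in $\delta$, and that $aI\preceq C_\delta\preceq bI$ with $a>0$.

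Quantizing $\delta$ to a grid with at most $K$ points gives a GMM $Q$. The relative entropy between two such Gaussians is at most a constant times the squared distance of their covariances. By convexity, $D(P\|Q)=O(K^{-2/q})$. Both laws are $bI$-sub-Gaussian, and revealing $\delta$ shows that $M_\omega(P)\succeq(a/b)(I/b+J)^{-1}$. Theorem 2 gives
$$\varepsilon(P,Q)=O(K^{-2/q}\log K).$$
The exponent does not depend on the number of antennas.

### 4.3. Singular Channels

A finitely supported law violates (4), because its MMSE decays exponentially with the SNR. It therefore fails the conditions of Theorem 1. Other singular laws satisfy them.

Let $N=1$, and let $\operatorname{Re}h,\operatorname{Im}h\in[0,1]$ have independent binary digits, the $j$th being one with probability $1/2+1/(4\sqrt j)$. By Kakutani's dichotomy, $P$ is singular.

Write $m(P,\sigma)$ for the MMSE at noise variance $\sigma^2$. Suppose that $\nu$ is supported in the unit square and that $\nu'$ can be coupled to it with root mean square distance $d\le1$. Reusing the bounded estimator for $\nu$ gives
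$$m(\nu',\sigma)\le m(\nu,\sigma)+O\big((1+1/\sigma)d\big).\tag{13}$$

The uniform law $U$ on the square satisfies $m(U,\sigma)/\sigma^2\to1$ as $\sigma\to0$, by Theorem 1 and (9). Fix $a>0$ and reveal the first $k$ digits of both parts of $h$, where $2^k\sigma\in[a,2a)$. As $\sigma\to0$, the rescaled remainder converges weakly to $U$. By (13),
$$\liminf_{\sigma\to0}\frac{m(P,\sigma)}{\sigma^2}\ge\inf_{a\le\sigma'\le2a}\frac{m(U,\sigma')}{\sigma'^2}.$$
The right side tends to one as $a\to0$. Since $m(P_\tau,\sigma)\le\sigma^2$, the ratio in (b) is at most $1+o(1)$ as $\sigma\to0$, uniformly in $\tau$. For $\sigma$ bounded away from zero, $m(P,\sigma)$ is bounded below and (13) applies with $d=\sqrt\tau$. Thus (b) holds.

## 5. OUTLOOK

One GMM can serve all pilot matrices and noise levels with vanishing relative loss. Three questions remain. Theorem 1 proves that suitable regularization parameters exist, but gives no rule for selecting them from training data. Theorem 3 leaves a logarithmic gap. A geometric description of the singular distributions satisfying (b) is also open.
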